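# A Max-Flow Min-Cut Theorem for Distributed Learning on Incomplete Observations in Heterogeneous Crowdsensing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a crowdsensing network, each participant repeatedly observes a noisy linear fragment of an unknown record. All participants want to learn the same linear function of that record, over links that carry few bits. We determine the time this takes, up to polylogarithmic factors, for every undirected topology, all link capacities, all observation matrices, and every norm in which the error may be measured, smooth or not. The answer is a cut condition: each set of nodes must be able to import one bit for every direction that it cannot estimate by itself. The lower bound holds for all interactive randomized protocols. The upper bound is attained by a deterministic protocol, linear apart from quantization, whose overhead does not depend on the dimension of the record. As a consequence, incomplete noisy observations have an additive cost in non-smooth distributed learning, and we identify that cost. The theorem relies on every sensing node also being a learner: for a fusion center it fails by a polynomial factor.**

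## I. Introduction

The devices in a crowd carry different sensors and stand in different places, so each sees only part of the data on which a learning task depends. Fu, Ma, Kong, Liang and Wang [1] proposed the FINE framework for this situation. Every node first reconstructs the record by a consensus and innovations recursion [2]. The nodes then minimize a non-smooth loss by distributed dual averaging [3]. There is no coordinator, and every participant makes its own decision.

The question behind [1] is how long such a network takes to learn, and how this time depends on its topology. Three parts of the question remain open there. The analysis of record completion is asymptotic. The nodes exchange whole real vectors, and the volume of communication is expressly set aside. Finally, the bounds concern particular algorithms and do not say what the best algorithm could do.

Network coding suggests an answer. For noiseless data over a finite field, a node can recover everything exactly when enough information can cross every cut [4], [5]. With noise, there are two obstacles to such a theorem.

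1. Many inaccurate readings may have to be merged before one useful number exists. For a fusion center, this makes cuts a poor guide (Theorem 4).
2. Different nodes lack different directions, and their information matrices need not commute. Their estimates become correlated as they communicate. For a general norm, a vector assembled from the coordinates of several accurate estimates need not be accurate.

We show that the cut condition is nevertheless correct in the setting of FINE. Our contributions are as follows.

- We define a cut time $T_{\rm cut}$ and prove that it equals the optimal estimation time up to polylogarithmic factors on every instance (Theorems 1 and 2). The target may be the whole record or any linear function of it, and the norm is arbitrary.
- We show that the time needed for non-smooth learning with private losses is, up to such factors and a constant change in accuracy, $T_{\rm cut}$ plus the time needed for optimization alone (Theorem 3).
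- We prove that the cut condition can be polynomially wrong if the sensing nodes are not required to learn (Theorem 4).

Section II formulates the problem and Section III describes the algorithms. Section IV states the results, and Section V proves the two main ones. Section VI evaluates examples, Section VII discusses earlier work, and Section VIII concludes. The appendices contain the quoted results and the remaining proofs.

## II. System Model and Problem Formulation

### A. System Model

The network is a connected undirected graph $(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. A nonempty set $\mathcal P\subseteq\mathcal V$ consists of *participants*, and the other nodes are relays. In round $t$, participant $k$ reads

$$x_k(t)=H_ky+\varepsilon_k(t),\tag{1}$$

where $y\in\mathbb R^M$ is the unknown record. The matrices $H_k$ are arbitrary, and we put $H_k=0$ for relays. Every node then sends $b_e\ge1$ bits over each incident link $e$ and receives the messages of its neighbors.

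A protocol may depend on the graph, the capacities and all the matrices. It may be interactive and nonlinear, and it may use shared randomness. As in [1], local computation is free.

### B. Problem Formulation

The *task* is $z=Gy\in\mathbb R^m$, where $G$ has full row rank. Record completion is the case $G=I$. Errors are measured in an arbitrary norm $\|\cdot\|$ on $\mathbb R^m$, and the only prior knowledge about $y$ is that $\|Gy\|\le\rho$. Let $T^*(\epsilon)$ be the least $T\ge1$ for which some $T$-round protocol produces outputs with

$$\mathbb E\|\hat z_v-z\|\le\epsilon\qquad\text{for all }v\in\mathcal P\text{ and all such }y.$$

Write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $\operatorname{pos}(X)$ for the number of positive eigenvalues of a symmetric matrix $X$. The size of a covariance matrix $C$ is

$$\ell(C)=\big(\mathbb E\|C^{1/2}g\|^2\big)^{1/2}.$$

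The information that a set $S\subseteq\mathcal V$ gains about $z$ in one round is the matrix $A_S$ defined by

$$x^TA_Sx=\min\Big\{\sum_{k\in S}|H_ky|^2:\ Gy=x\Big\}.$$

**Definition 1.** *The **deficiency** of $S$ at tolerance $\eta>0$ is*

$$d_\eta(S)=\min\big\{\operatorname{pos}(C^{-1}-A_S):\ C\succ0,\ \ell(C)^2\le\eta\big\}.$$

It counts the directions in which $S$ falls short of an acceptable accuracy. It depends only on $S\cap\mathcal P$, and it does not increase with $S$ or $\eta$. For the Euclidean norm, let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $A_S$. Apart from ties, $d_\eta(S)$ is then the least $r$ with $\sum_{i>r}1/\lambda_i\le\eta$.

The *time-expanded network* has vertices $(k,t)$ for $0\le t\le T$. It has arcs $(k,t-1)\to(k,t)$ of infinite capacity, and arcs $(k,t-1)\to(l,t)$ of capacity $b_{kl}$ for adjacent $k,l$. For $v\in S$, let $F_T(S,v)$ be the maximum flow from $\{(k,0):k\notin S\}$ to $(v,T)$. In particular $F_T(\mathcal V,v)=0$. Repeating a flow shows that $F_{aT}\ge aF_T$ for positive integers $a$.

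**Definition 2.** *The **cut time** $T_{\rm cut}(\epsilon)$ is the least $T\ge1$ such that*

$$d_{T\epsilon^2}(S)\le F_T(S,v)\qquad\text{for all }S\subseteq\mathcal V,\ v\in S\cap\mathcal P.\tag{2}$$

### C. Algorithm Design Insights

*1) Server placement:* A connected team of nodes can possess an estimate that none of its members stores. Any one linear functional of that estimate is a sum of local terms, so it costs one number per link. A team of deficiency $r$ needs about $r$ numbers from elsewhere before it can answer such queries. We let teams of small deficiency supply teams of larger deficiency, and end with single participants. Teams that would compete for the same links supply one another instead.

*2) Deficiency refill:* The answers received by a team come from estimates with different, correlated errors. Averaging their covariances does not control a general norm. We use a matrix mean that controls all norms at once. It lets each stage increase the inherited error by a factor close to one, which is necessary because there are many stages.

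## III. Algorithms

All definitions above are invariant under linear changes of coordinates. By John's theorem we may assume $|x|\le\|x\|\le\sqrt m\,|x|$. The function $\ell$ is monotone in the semidefinite order and subadditive, and

$$\ell(aC)=\sqrt a\,\ell(C),\qquad \ell(xx^T)=\|x\|,\qquad C\preceq\ell(C)^2I,\qquad \ell(I)\le m.\tag{3}$$

Choose coordinates $y=(z,y')$, and write the stacked observation matrix of $S$ as $(H'_S,H''_S)$. If $P_S$ projects onto the orthogonal complement of the range of $H''_S$, then $A_S=H_S'^TP_SH'_S$.

Logarithms are binary. In the algorithms we use

$$\Lambda=\lceil\log(nm\rho/\epsilon)\rceil,\quad \delta=\frac1{100\Lambda^2},\quad \tau=\frac{\delta\epsilon}m,\quad J=\lfloor\log m\rfloor,$$

together with $T=T_{\rm cut}(\epsilon)$ and $d=d_{T\epsilon^2}$. All random choices below are fixed offline, so the running protocol is deterministic.

### A. Server Placement

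For $0\le j\le J$, Lemma 1 provides a distribution $\mathcal D_j$ on forests that cover $\mathcal P$, in which every tree $W$ is shallow and has $d(W)<2^j$. Let $\mathcal D_{J+1}$ be the forest of isolated participants. Its trees have deficiency at most $m<2^{J+1}$.

Given a forest and a set $N\subseteq\mathcal P$, list the nodes of $N$ in each tree in depth-first preorder. The *successor* of $v\in N$ is the next node in its list, cyclically. A node is *alone* if it is its own successor. It is *crowded* if it is alone with probability less than $1/2$.

**Algorithm 1: Server Placement**

1. Set $N_{J+1}=\mathcal P$.
2. For $j=J,\dots,0$, start with $N=N_{j+1}$ and perform steps 3 and 4 with forests drawn from $\mathcal D_j$.
3. While $N$ has crowded nodes, remove a *batch* consisting of at least a quarter of them. Choose it so that the successor of each removed node, computed before the removal, survives with probability at least $1/4$.
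4. Set $N_j=N$.

A *server* of level $j$ is a pair $(v,j)$ with $v\in N_j$. Its random *team* is the tree containing $v$ in a forest from $\mathcal D_j$, conditioned on $v$ being alone with respect to $N_j$.

Each server $(v,j+1)$ also has a random *supplier* and a path to it.

- If $v\in N_j$, the supplier is $(v,j)$ and the path is trivial.
- Otherwise $v$ was removed in some batch. Draw a forest from $\mathcal D_j$, conditioned on the successor $u$ of $v$ surviving that removal. The supplier is $(u,j+1)$, and the path is the forest path from $v$ to $u$.

Servers are activated in *phases*. The first phase consists of all servers of level $0$. For each $j=0,\dots,J$, the servers $(v,j+1)$ with $v\in N_j$ form the next phase. They are followed by the batches of that level, one phase each, in reverse order of removal. Thus every supplier is activated before its clients.

### B. Deficiency Refill

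The participants first sense for $T\delta^{-5}$ rounds and keep their mean readings $\bar x_k$. For a set $W$, put

$$B_W=T\delta^{-4}A_W,\qquad s_W=T\delta^{-4}H_W'^TP_W\bar x_W.$$

By Definition 1, there is $C_W\succ0$ with

$$\operatorname{pos}(C_W^{-1}-B_W)=d(W),\qquad \ell(C_W)\le\delta^2\epsilon.\tag{4}$$

Every error below has the form $\Xi\zeta$ for a fixed matrix $\Xi$. The vector $\zeta$ stacks the standardized sensing noise and the rounding variables introduced shortly. We write $\Sigma(\Xi\zeta)=\Xi\Xi^T$. This is an algebraic definition and assumes nothing about the law of the rounding variables. Directly from the definitions,

$$\Sigma(s_W-B_Wz)=\delta B_W.\tag{5}$$

An active server has a distribution on estimates of $z$ and a matrix called its *certificate*. To draw an *offer* for a server, draw its supplier and then an estimate from that supplier. Add $\tau\upsilon$ to this estimate, where $\upsilon\in\mathbb R^m$ is a fresh rounding variable. Let $C$ denote the certificate of the random supplier. A *query* delivers one linear functional of one offer.

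**Algorithm 2: Deficiency Refill at Server $(v,j)$**

Let $r=2^j-1$, $q_1=4\Lambda\delta^{-3}$, $q_2=8\Lambda\delta^{-2}$ and $q_3=c_1\Lambda\delta^{-3}r$, where $c_1$ is a large absolute integer. Let $W$ be the server's random team.

1. Find $X\succ0$ such that, in the coordinates $z\mapsto X^{-1/2}z$,
$$\mathbb E\,C^{1/2}+\delta^{-1}\,\mathbb E\,C_W^{1/2}=I.\tag{6}$$
Omit the first term if $j=0$. Steps 2–5 use these coordinates.
2. Let $R_W$ be the positive part of $(I+B_W)^{-1}-(I+C_W^{-1})^{-1}$. Let $\Pi=\sum_{i\le r'}u_iu_i^T$ project onto the eigenvectors of $\mathbb ER_W$ with eigenvalue greater than $\delta$. If $\Pi=0$, set $c=0$ and go to step 5.
3. For a *group* of $q_1$ independent offers $\hat z_i$ with certificates $C_i$, put $D_i=(C_i^{1/2}+\delta I)^{-1}$ and let $\bar D$ be their average. Call the group *good* if $\bar D\succeq(1-2\delta)I$. Its fused estimate is $\tilde z=\bar D^{-1}q_1^{-1}\sum_iD_i\hat z_i$. Draw $q_3$ groups, each conditioned on being good.
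4. For group $l$, choose an index $i_l\le r'$ as in Lemma 3. Obtain $\langle u_{i_l},\tilde z_l\rangle$ by one query to each offer in the group. With $\Gamma=\frac{r'}{q_3}\sum_lu_{i_l}u_{i_l}^T$ and $\Gamma^+$ its pseudoinverse, store at $v$ the *cache*
$$c=\Gamma^+\frac{r'}{q_3}\sum_lu_{i_l}\langle u_{i_l},\tilde z_l\rangle.$$
5. For a tuple of $q_2$ independent teams, let $\bar B$ and $\bar s$ be the averages of $B_W$ and $s_W$. Call the tuple *good* if $\bar B+\Pi\succeq(1-3\delta)I$. The server's random estimate is
$$\hat z=(\bar B+\Pi)^{-1}(\bar s+c),\tag{7}$$
with the tuple conditioned on being good.
6. In the original coordinates, take $(1+8\delta)^2X+\tau^2I$ as the certificate.

The only team of server $(v,J+1)$ is $\{v\}$. Participant $v$ can therefore evaluate its estimate (7) locally. It outputs a nearest point, in $\|\cdot\|$, of the ball of radius $\rho$.

## IV. Main Properties

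We make three assumptions.

**(A.1) Observation Noise:** The vectors $\varepsilon_k(t)$ are independent standard Gaussians.

**(A.2) Observability:** $A_{\mathcal V}\succ0$. For $G=I$ this is the distributed observability of [1].

**(A.3) Range:** $\rho\ge c_0\,m\log(2m)\,\epsilon$, where $c_0\ge2$ is a sufficiently large absolute constant.

The last assumption prevents the prior bound from replacing observations. All constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### A. Optimal Estimation Time

**Theorem 1.** *Under* **A.1–A.3**, *$T_{\rm cut}(\epsilon)\le O(\log^2(2m))\,T^*(\epsilon)$.*

**Theorem 2.** *Under* **A.1–A.3**, *Algorithms 1 and 2 can be implemented by a deterministic protocol with expected error at most $\epsilon$ at every participant, in $O(\Lambda^{24})\,T_{\rm cut}(\epsilon)$ rounds.*

The factors in these theorems do not depend on $M$, the capacities, the norm, or the conditioning of the $H_k$. We have not optimized the exponent.

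**Remark:** Some logarithmic factor is necessary. Take two participants joined by a one-bit link, with a scalar record $z=y$, $H_1=1/\epsilon$ and $H_2=0$. Then $T_{\rm cut}=1$. For fixed shared randomness, the second node has at most $2^T$ possible outputs after $T$ rounds. Its error under the uniform prior on $[-\rho,\rho]$ is therefore at least $\rho2^{-T-1}$.

### B. Non-smooth Learning

Suppose participant $k$ privately holds a loss $f_k(\theta,z)$, where $\theta\in\mathbb R^m$ and $\|\theta\|\le\rho$. The loss is convex in $\theta$ and 1-Lipschitz in each argument with respect to $\|\cdot\|$. Let $T_{\rm learn}(\epsilon)$ be the least time in which every participant can minimize $|\mathcal P|^{-1}\sum_kf_k(\theta,Gy)$ to expected accuracy $\epsilon$, for all such losses and records.

Define $T_{\rm opt}(\epsilon)$ in the same way for losses that do not depend on $z$. This is the time for decentralized optimization with nothing to estimate.

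**Theorem 3.** *Under* **A.1–A.3**,

$$\max\Big\{\frac{T_{\rm cut}(\epsilon)}{O(\log^2(2m))},\ T_{\rm opt}(\epsilon)\Big\}\le T_{\rm learn}(\epsilon)\le O(\Lambda^{24})\,T_{\rm cut}(\epsilon)+T_{\rm opt}(\epsilon/2).$$

### C. Failure at a Fusion Center

**Theorem 4.** *Take a star with $m$ leaves and one-bit links. Let $H_k=G=I_m$ at the leaves, give the hub no sensor, and use the Euclidean norm with $\epsilon=1$. All inequalities (2) in which $v$ is the hub hold with $T=2$. Yet, under* **A.1** *and* **A.3**, *the hub needs $\Omega(m^{1/4})$ rounds to reach expected error $1$.*

## V. Proof of Theorems

We repeatedly use the identity

$$\operatorname{pos}(X-Y)=\operatorname{pos}(Y^{-1}-X^{-1})\qquad(X,Y\succ0).\tag{8}$$

Both sides count the eigenvalues of $Y^{-1/2}XY^{-1/2}$ that exceed one. Facts F.1–F.6 are stated in Appendix A.

### A. Proof of Theorem 1

*Proof:* Consider a protocol with $T$ rounds and error at most $\epsilon$. Fix $S$ and $v\in S\cap\mathcal P$, and put $R=F_T(S,v)$.

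*1) A short list of outputs.* By the max-flow min-cut theorem, some set $U$ of time-expanded vertices contains $(v,T)$, contains no source, and is entered by arcs of total capacity $R$. No infinite arc enters $U$. Hence $(k,t)\in U$ implies $(k,0)\in U$, and so $k\in S$.

By induction on $t$, the state at each vertex of $U$ is determined by the readings of $S$, the protocol's randomness, and the $R$ bits on the entering arcs. Given the first two, $\hat z_v$ thus belongs to a list of at most $2^R$ points.

*2) A small-ball bound.* Give $z$ the prior $\mathcal N(0,\sigma^2I)$ with $\sigma=\rho/(20m)$. Independently give $y'$ the prior $\mathcal N(0,\sigma'^2I)$. The posterior of $z$ given the readings of $S$ is Gaussian, and its covariance $K$ satisfies

$$K^{-1}=\sigma^{-2}I+H_S'^T\big(T^{-1}I+\sigma'^2H''_SH_S''^T\big)^{-1}H'_S.$$

The last term tends to $TA_S$ as $\sigma'\to\infty$. Fix $\sigma'$ so large that

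$$K^{-1}\preceq TA_S+2\sigma^{-2}I.\tag{9}$$

By (3) and Markov's inequality, $\|z\|>\rho$ has probability at most $1/20$. Another use of Markov's inequality shows that $\|\hat z_v-z\|\le20\epsilon$ has probability at least $9/10$. Let $\mathcal K=\{x:\|K^{1/2}x\|\le20\epsilon\}$. A union bound over the list, together with F.1, gives

$$\mathbb P[g\in\mathcal K]\ge0.9\cdot2^{-R}.$$

*3) From probability to rank.* Let $\pi$ be the Euclidean projection onto $\mathcal K$, and let $Y=\mathbb E[\pi(g)g^T]$. Bessel's inequality and F.2 yield

$$\|I-Y\|_F^2\le\mathbb E|g-\pi(g)|^2\le1.39R+0.22.$$

At most $6R$ singular values of $I-Y$ therefore exceed $1/2$. On a subspace of codimension at most $6R$ we have $|Y^Tx|\ge|x|/2$, so $\operatorname{pos}(I-4YY^T)\le6R$. Put

$$C_0=4K^{1/2}YY^TK^{1/2}+(\epsilon/m)^2I.$$

Then $\operatorname{pos}(K-C_0)\le6R$. Applying F.3 to the map $x\mapsto K^{1/2}\pi(x)$, whose values have norm at most $20\epsilon$, gives $\ell(C_0)\le\kappa\epsilon$ with $\kappa=O(\log(2m))$.

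*4) Removing the prior.* By A.3, $\sigma\ge2\kappa\epsilon$. Hence (3) gives $2\sigma^{-2}I\preceq C_0^{-1}/2$, and (9) gives

$$\tfrac12C_0^{-1}-TA_S\preceq C_0^{-1}-K^{-1}.$$

By (8), the right side has at most $6R$ positive eigenvalues. Let $a=\lceil\max\{6,2\kappa^2\}\rceil$. Taking $C=2TC_0$ in Definition 1, we obtain

$$d_{aT\epsilon^2}(S)\le6R\le F_{aT}(S,v).$$

This holds for all $S$ and $v$, so $T_{\rm cut}(\epsilon)\le aT$. ∎

### B. Proof of Theorem 2

We need four lemmas, which are proved in Appendix C.

**Lemma 1.** *For every integer $r\ge1$, there is a distribution on forests covering $\mathcal P$ with the following properties. Every tree has depth $O(\Lambda^2T)$ and deficiency less than $r$. Every link $e$ belongs to the forest with probability $O(\Lambda^2Tb_e/r)$.*

We take $r=2^j$ to define $\mathcal D_j$.

**Lemma 2.** *The batches in Algorithm 1 exist, and there are at most $3\Lambda^2$ phases. Suppose each server in a phase of level $j+1$ draws a supplier with its path, and then one team of that supplier. The expected number of these paths and teams that contain a link $e$ is $O(\Lambda^2Tb_e2^{-j})$.*

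**Lemma 3.** *Suppose every offer $\hat z_i$ available to a server satisfies $\Sigma(\hat z_i-z)\preceq C_i$ and $\ell(C_i)\le a$. At level $0$, take $a=0$. Then:*

1. *A matrix $X$ satisfying (6) exists, and $\ell(X)\le a+\delta\epsilon$.*
2. *Groups and tuples are each good with probability at least $1/2$.*
3. *For any $q_3$ good groups, the indices $i_l$ can be chosen so that every good tuple gives $\Sigma(\hat z-z)\preceq(1+8\delta)^2X$ in the original coordinates.*

A *summation* on a rooted tree sends one word along each edge, from the leaves toward the root.

**Lemma 4.** *Consider $2^{O(\Lambda)}$ summations with $w$-bit words on trees of depth at most $h$. Suppose each link $e$ lies in at most $\beta b_e$ of the trees, where $\beta\ge\Lambda$. Then all summations can be completed in $O(w(\beta+\Lambda h))$ rounds.*

*Proof of Theorem 2:*

*1) Certificates.* By Lemma 3 and induction over the phases, each certificate bounds $\Sigma$ for the errors of the corresponding offers. The term $\tau^2I$ accounts for the fresh rounding variable. Let $a_i$ be the largest value of $\ell$ over certificates from the first $i$ phases, with $a_0=0$. Since $\ell(\tau^2I)\le\delta\epsilon$,

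$$a_{i+1}\le(1+8\delta)(a_i+2\delta\epsilon).$$

There are at most $3\Lambda^2$ phases, and $(1+8\delta)^{3\Lambda^2}<2$. Thus every certificate satisfies

$$\ell(C)\le12\Lambda^2\delta\epsilon\le\epsilon/8.\tag{10}$$

*2) Queries with unbounded integers.* Let $q=2^{O(\Lambda)}$ be an upper bound on the total number of queries. By (7), a functional $\langle\omega,\hat z\rangle$ of a supplier's estimate is a sum of local terms. These are held by the supplier and by the members of its $q_2$ teams. Take a breadth-first tree, rooted at the client, of the union of these teams and the supply path. Its depth is $O(\Lambda^2T)$.

We may assume $\omega\ne0$. Each node rounds its term to a multiple of $\tau|\omega|/(nq)$, and the resulting integers are summed along the tree. The total rounding error equals $\tau\langle\omega,\upsilon\rangle$ for some $\upsilon$ with $|\upsilon|\le1/q$. This specifies the value of the offer's rounding variable. The stacked vector of all rounding variables has Euclidean norm at most one.

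Now split any error with $\Sigma\preceq C$ into its Gaussian part and its rounding part. The first has expected norm at most $\ell(C)$. The second is a vector $x$ with $xx^T\preceq C$, so $\|x\|\le\ell(C)$. By (10), all offers and all final estimates have expected error at most $\epsilon/4$. Passing to a nearest point of the ball of radius $\rho$ at most doubles the error.

*3) Finite words.* In the execution just described, the answer to a query has expected absolute value at most $2\rho|\omega|$. By Markov's inequality and a union bound, the probability that some integer answer has absolute value at least $2^{w-1}$ is at most

$$\frac{4\rho nq^2}{\tau2^w}.$$

For a suitable $w=O(\Lambda)$, this is at most $\epsilon/(4\rho)$.

The actual protocol sums modulo $2^w$, and the client takes the representative in $[-2^{w-1},2^{w-1})$. Partial sums may be arbitrarily large without causing harm. Outside the exceptional event, the two executions produce the same answers. On that event, the output error is at most $2\rho$. The expected error is therefore at most $\epsilon/2+\epsilon/2$.

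*4) Time.* The first phase needs no queries. In a phase of level $j+1$, draw all groups independently. Conditioning a tuple or a group on being good at most doubles its expected use of a link. By Lemma 2, the expected number of query trees containing $e$ is at most

$$4q_1q_2q_3\cdot O(\Lambda^2Tb_e2^{-j})=O(\Lambda^{21}Tb_e),$$

because $q_1=O(\Lambda^7)$, $q_2=O(\Lambda^5)$ and $q_3=O(\Lambda^72^j)$.

One group contributes at most $q_1$ to this count. Chernoff's inequality and a union bound over the links show that some choice of groups has load $O(\Lambda^{21}Tb_e)$ on every link. Fix that choice, and then choose the indices by Lemma 3.

By Lemma 4, the phase takes $O(\Lambda^{22}T)$ rounds. All phases take $O(\Lambda^{24}T)$ rounds, and sensing takes $O(\Lambda^{10}T)$ rounds. ∎

## VI. Performance Evaluation

We evaluate the cut time analytically in three cases. In each, $\mathcal P=\mathcal V$, $G=I$, and the norm is Euclidean.

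### A. One Coordinate per Node

In the simulations of [1], node $k$ observes only coordinate $k$. Take $m=n$ and $\epsilon\le1$. The set $S=\mathcal V$ forces $T\ge n/\epsilon^2$. For such $T$, a proper subset $S$ has deficiency at most $n-|S|$. Each of its nodes is reached from outside by a path of at most $|S|$ links, which carries at least $T-|S|+1$ bits. Hence

$$T_{\rm cut}=\lceil n/\epsilon^2\rceil$$

on every connected graph, whatever its spectral gap.

### B. Identical Sensors on a Grid

Let $H_k=I$ on a square grid with links of $b$ bits. A single node forces $m-T\epsilon^2\le4bT$. No flow reaches the center of a ball of radius $T$ from outside, which forces $T\epsilon^2\min\{n,(2T+1)^2\}\ge m$.

Conversely, a set containing $v$ either contains the ball of radius $T/2$ around $v$ or admits a flow of at least $bT/2$. Also, every nonempty set has deficiency zero once $T\epsilon^2\ge m$. Therefore

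$$T_{\rm cut}=\Theta\Big(1+\frac m{b+\epsilon^2}+\Big(\frac m{\epsilon^2}\Big)^{1/3}+\frac m{n\epsilon^2}\Big).$$

The last three terms are the costs of bandwidth, distance and noise.

### C. Small Blind Spots

Let each $H_k$ project onto an arbitrary subspace of codimension $r\ge1$, and suppose $A_{\mathcal V}\succeq I$. Once $T\epsilon^2\ge m$, the whole network has deficiency zero and every nonempty set has deficiency at most $r$. On a graph of diameter $\Delta$,

$$T_{\rm cut}\le\max\{\lceil m/\epsilon^2\rceil,\ \Delta+r\}.$$

For constant error per coordinate this is $O(\Delta+r)$. A single exchange of full records sends $m$ numbers over every link.

## VII. Related Work

Consensus and innovations estimators were analyzed by Kar, Moura and Ramanan [2], and asymptotically efficient versions are given in [6]. Scaman et al. [7] found optimal rates for non-smooth decentralized optimization in an oracle model with vector messages. Tyurin [8] studies stochastic optimization under bandwidth constraints. These works do not characterize the time needed for given observation matrices on a given network.

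Sharp communication bounds for estimation are known for a fusion center or a shared blackboard, mainly with statistically similar sensors [9], [10]. On general networks, Ayaso, Shah and Dahleh [11] and Xu and Raginsky [12] derive lower bounds from cuts. Goela and Gastpar [13] compare cut bounds with iteratively optimized linear codes. Scaglione and Servetto [14] give conditions under which all nodes can recover a sampled field. Yang, Grover and Kar [15] obtain asymptotically matching bounds for lossy Gaussian sums on trees, and show that cut bounds are not exact there. To our knowledge, no matching characterization was known for arbitrary noisy linear sensors on arbitrary undirected networks, even for Euclidean error.

The closest results in form concern noiseless data. They include network coding of correlated sources [4], [5], the moving cuts of Haeupler, Wajc and Zuzic [16], and recent work on universally optimal broadcast [17]. The first step in the proof of Theorem 1 is a simulation argument of the kind used in [16].

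Several other ingredients have earlier sources. Lemma 1 is related to low-diameter tree packing [18] and uses the greedy spanner of [19]. Lemma 4 is the random-delay method of [20]. The treatment of correlated errors in (7) follows covariance intersection [21], and (6) defines a power mean of Lim and Pálfia [22]. The connection between Gaussian small balls and finite-rank approximation was developed by Li and Linde [23], building on Pisier's work [24].

## VIII. Conclusion

When every sensing node must also learn, comparing deficiency with flow determines the estimation time up to polylogarithmic factors, in every norm. The same quantity is the additive cost of incomplete noisy observations in non-smooth learning.

The protocol is an existence result. Its logarithmic exponent is large, it is designed offline from the graph and the observation matrices, and we do not claim that the design is computationally efficient. Reducing the exponent, treating privately known matrices, and characterizing $T_{\rm opt}$ for bit-limited links are not addressed here.

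## Appendix A

We use the following published results.

**F.1** (Anderson [25]). If $\mathcal K$ is symmetric and convex, then $\mathbb P[g\in\mathcal K+x]\le\mathbb P[g\in\mathcal K]$ for every $x$.

**F.2** (Talagrand [26]). For a closed set $\mathcal K$, $\mathbb E\operatorname{dist}(g,\mathcal K)^2\le2\ln(1/\mathbb P[g\in\mathcal K])$. This is the Gaussian transportation inequality applied to the Gaussian measure conditioned on $\mathcal K$.

**F.3** (Pisier's $K$-convexity bound [24, Ch. 2]). For every norm on $\mathbb R^m$ and every square-integrable $f:\mathbb R^m\to\mathbb R^m$, the matrix $Y=\mathbb E[f(g)g^T]$ satisfies

$$\ell(YY^T)\le O(\log(2m))\,\big(\mathbb E\|f(g)\|^2\big)^{1/2}.$$

**F.4** (Lim and Pálfia [22]). For a finitely supported random matrix $C\succ0$, there is $X\succ0$ with $\mathbb E(X^{-1/2}CX^{-1/2})^{1/2}=I$.

**F.5** (Tropp [27]).

(a) Let $Y_1,\dots,Y_q$ be i.i.d. $m\times m$ matrices with $0\preceq Y_i\preceq RI$ and $\mathbb EY_i\succeq\mu I$. Their average fails to dominate $(1-\delta)\mu I$ with probability at most $m\exp(-\delta^2q\mu/(2R))$.

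(b) Let $Z_l$ be independent centered $m_1\times m_2$ matrices with $\|Z_l\|_{\rm op}\le R$. Suppose $\sum\mathbb EZ_lZ_l^T$ and $\sum\mathbb EZ_l^TZ_l$ have operator norm at most $\sigma^2$. Then

$$\mathbb P\Big[\big\|\textstyle\sum_lZ_l\big\|_{\rm op}\ge x\Big]\le(m_1+m_2)\exp\Big(-\dfrac{x^2/2}{\sigma^2+Rx/3}\Big).$$

**F.6** (Barnes, Han and Özgür [10, Theorem 3 and Corollary 5]). Suppose $n'$ nodes hold independent samples from $\mathcal N(z,\sigma^2I_m)$, where $z\in[-1,1]^m$. Each writes $k$ bits in an interactive blackboard protocol. If $n'\min\{k,m\}\ge m\sigma^2$, the worst-case mean squared error is $\Omega(\sigma^2m^2/(n'k))$. The proof bounds the Bayes risk for a fixed prior, so it also covers shared randomness.

## Appendix B

### A. Proof of Theorem 3

*Proof:* The losses $f_k=\|\theta-z\|$ give $T_{\rm learn}\ge T^*$, and losses independent of $z$ give $T_{\rm learn}\ge T_{\rm opt}$. Theorem 1 now yields the lower bound.

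For the upper bound, first estimate $z$ to accuracy $\epsilon/4$. Then optimize the losses $f_k(\cdot,\hat z_k)$ to accuracy $\epsilon/2$. The surrogate and true objectives differ uniformly by at most $|\mathcal P|^{-1}\sum_k\|\hat z_k-z\|$. The expected excess loss is thus at most $2(\epsilon/4)+\epsilon/2$. Finally, (2) implies $T_{\rm cut}(\epsilon/4)\le16T_{\rm cut}(\epsilon)$, and Theorem 2 applies. ∎

### B. Proof of Theorem 4

*Proof:* Let $S$ consist of the hub and $s$ leaves. If $s\le m/2$, the flow to the hub in two rounds is $2(m-s)\ge m$. If $s>m/2$, the matrix $C=I/s$ shows that $d_2(S)=0$. This proves the first claim.

Now take a $T$-round protocol with expected error at most one at the hub. Restrict $z$ to $[-1,1]^m$ and project the output onto this cube. Its mean squared error is at most $2\sqrt m$.

The protocol can be simulated on a blackboard with $T$ bits per leaf. Each leaf can generate its readings from their sufficient statistic, which has law $\mathcal N(z,I/T)$. By F.6, $m/T^2=O(\sqrt m)$. ∎

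## Appendix C

### A. Proof of Lemma 1

*Proof:* Call $S$ *rich* if $d(S)<r$, and *poor* otherwise. Put $u_e=2Tb_e/r$ and $L=\lfloor\log n\rfloor+1\le\Lambda$.

Suppose $S$ is poor and $v\in S\cap\mathcal P$. By (2) and integral flow decomposition, there are $r$ paths from $v$ to the complement of $S$. Each has at most $T$ links, and together they use link $e$ at most $ru_e$ times.

Fix prices $p_e\ge0$ with $\sum_eu_ep_e=1$. We will construct a forest of price $O(L^2)$ that covers $\mathcal P$ by rich trees of depth $O(L^2T)$. The minimax theorem, applied to the finite game with payoff $\mathbf 1[e\in\text{forest}]/u_e$, then gives the required distribution.

*1) Few poor balls are far apart.* For $0\le i\le L$, give link $e$ the length $n2^{-i}p_e+1/T$. Let $\operatorname{dist}_i$ be the resulting distance, and let $\mathcal B_i(v)$ be the closed ball of radius $2$ around $v$. We claim that if a set $Z$ of participants has pairwise distances greater than $4$, and all its balls $\mathcal B_i(v)$ are poor, then

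$$|Z|\le n2^{-i}.\tag{11}$$

For $v\in Z$ and a link $e=xx'$, define

$$\phi_v(x)=\big(2-\operatorname{dist}_i(v,x)\big)_+,\qquad \psi_v(e)=\big(|\phi_v(x)-\phi_v(x')|-1/T\big)_+.$$

Along each of the $r$ paths leaving $\mathcal B_i(v)$, the function $\phi_v$ falls from $2$ to $0$ in at most $T$ steps. Thus $\psi_v$ sums to at least one on each path, and $\sum_eu_e\psi_v(e)\ge1$.

The functions $\phi_v$ have disjoint supports, so at most two of them vary along a given link. If only one varies, its variation is at most the length of the link. If two vary, their total variation has the form $4-\operatorname{dist}_i(v,x)-\operatorname{dist}_i(v',x')$. This too is at most the length, because $\operatorname{dist}_i(v,v')>4$. Hence $\sum_v\psi_v(e)\le n2^{-i}p_e$. Multiplying by $u_e$ and summing proves (11).

*2) Nets.* The *grade* of a participant $v$ is the least $i$ for which $\mathcal B_i(v)$ is rich. By (11), it is at most $L$. Put $Z_0=\mathcal P$. For $i\ge1$, let $Z_i$ be a maximal set of participants of grade at least $i$ whose pairwise $\operatorname{dist}_{i-1}$-distances exceed $4$. Then $|Z_i|\le2n2^{-i}$.

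A path of length at most $s$ at scale $i$ has at most $sT$ links and price at most $s2^i/n$. Therefore $|Z_i|$ such paths cost at most $2s$.

*3) A cheap subgraph.* At each scale $i$ we buy three kinds of paths.

(a) Join each $x\in Z_i$ of grade greater than $i$ to a point of $Z_{i+1}$ within distance $4$. Such a point exists by maximality.

Following these choices from a participant $v$ gives its *trace* $v=v_0,v_1,\dots$, with $v_i\in Z_i$. The trace stops at some $v_i$ of grade exactly $i$, which we call an *anchor*. Distances decrease with the scale, so $\operatorname{dist}_i(v,v_i)\le4L$ whenever $v_i$ is defined. The bought paths join $v$ to $v_i$ by at most $4LT$ links.

(b) An anchor $x$ of grade $i$ *defers* if some participant in $\mathcal B_i(x)$ has a trace that stops before index $i$. Join each deferring anchor to one such participant by a path of length at most $2$.

(c) Scan the pairs in $Z_i$ at distance at most $4L+2$. Keep a pair unless its points are already joined by a chain of at most $2L$ kept pairs. Buy a shortest path for each kept pair.

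The graph of kept pairs has no cycle of length at most $2L+1$. It has at most $2|Z_i|$ edges. Otherwise it would contain a subgraph of minimum degree three, in which a search to depth $L$ would find at least $2^L>n$ vertices.

Each scale thus costs $O(L)$, and the whole subgraph costs $O(L^2)$.

*4) Its small balls are rich.* Let $x$ be a non-deferring anchor of grade $i$. For each participant $v\in\mathcal B_i(x)$, the point $v_i$ exists and $\operatorname{dist}_i(x,v_i)\le4L+2$. By (a) and (c), the bought subgraph joins $x$ to $v$ by $O(L^2T)$ links. So the nodes within $O(L^2T)$ bought links of $x$ form a rich set.

A deferring anchor is within $(4L+2)T$ bought links of an anchor of lower grade, and an anchor of grade zero cannot defer. Consequently there is $h=O(L^2T)$ such that, in the bought subgraph, the ball of $h$ links around every participant is rich.

*5) The forest.* In the bought subgraph, choose a maximal set of participants that are pairwise more than $2h$ links apart. Grow a breadth-first forest from these roots to depth $2h$. It covers $\mathcal P$. Each tree contains the ball of $h$ links around its root and is therefore rich. ∎

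### B. Proof of Lemma 2

*Proof:* For the current set $N$, let $Q(v,u)$ be the probability that $u$ is the successor of $v$. The successor map is a permutation, so $Q$ is doubly stochastic.

Color the nodes of $N$ red or blue independently and uniformly. Remove each crowded red node whose $Q$-mass on blue nodes is at least $1/4$. A crowded node has mass greater than $1/2$ on other nodes. By symmetry of the colors, it is removed with probability at least $1/4$. Blue nodes survive, so some coloring gives a valid batch.

Removing nodes cannot make another node crowded. Each level therefore has at most $1+\log_{4/3}n\le3\Lambda-2$ batches. Since $J+1\le\Lambda$, there are at most $3\Lambda^2$ phases.

In a fixed forest, the nodes of $N$ below a link are consecutive in preorder. Hence at most two successor paths cross that link. Conditioning on survival increases probabilities by a factor of at most $4$. The expected number of supply paths through $e$ is thus at most $8\,\mathbb P_{\mathcal D_j}[e\in\text{forest}]$.

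The columns of $Q$ sum to one, so each supplier is drawn at most four times in expectation. In the phase where each $(v,j+1)$ is supplied by $(v,j)$, each supplier is drawn once. In either case all suppliers have a common level $j'\in\{j,j+1\}$.

A tree contains at most one node that is alone with respect to $N_{j'}$. Conditioning on being alone costs a factor of at most $2$. The expected number of teams through $e$ is therefore at most $8\,\mathbb P_{\mathcal D_{j'}}[e\in\text{forest}]$. Lemma 1 completes the proof. ∎

### C. Proof of Lemma 3

*Proof:*

*1) The mean.* Apply F.4 to the equal mixture of the laws of $4C$ and $4\delta^{-2}C_W$. At level $0$, apply it to $\delta^{-2}C_W$. This gives (6).

For any random $C'$ and the corresponding matrix $X$ of F.4,

$$X^{1/2}g=\mathbb E_{C'}\big[X^{1/2}(X^{-1/2}C'X^{-1/2})^{1/2}g\big].$$

For fixed $C'$, the vector in brackets has law $\mathcal N(0,C')$. Minkowski's inequality gives $\ell(X)\le\mathbb E\,\ell(C')$. With (4), this yields $\ell(X)\le a+\delta\epsilon$.

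From now on we use the coordinates of (6). Covariances transform as $C\mapsto X^{-1/2}CX^{-1/2}$, while $B_W\mapsto X^{1/2}B_WX^{1/2}$ and $s_W\mapsto X^{1/2}s_W$. This preserves (5) and the eigenvalue count in (4).

*2) Groups.* We have $0\prec D_i\preceq\delta^{-1}I$. Operator convexity of the inverse and (6) give $\mathbb ED_i\succeq(1-\delta)I$. By F.5(a), a group fails to be good with probability at most $me^{-\Lambda}\le1/2$.

Since $D_iC_iD_i\preceq I$, the coefficient matrix of $D_i(\hat z_i-z)$ has operator norm at most one. For a good group, it follows that

$$\tilde z_l-z=\Xi_l\zeta,\qquad \|\Xi_l\|_{\rm op}\le\lambda:=(1-2\delta)^{-1}.\tag{12}$$

*3) Tuples.* By (4) and (8), $R_W$ has rank at most $r$. Also $0\preceq R_W\preceq I$. Therefore

$$r'\le r/\delta,\qquad \mathbb ER_W\preceq\Pi+\delta I.$$

The scalar inequality $x/(1+x)\le\sqrt x$ gives $(I+C_W^{-1})^{-1}\preceq C_W^{1/2}$. Thus $(I+B_W)^{-1}\preceq C_W^{1/2}+R_W$.

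Set $Y_W=I-(I+B_W)^{-1}+\Pi$. Since (6) gives $\mathbb EC_W^{1/2}\preceq\delta I$, we obtain

$$0\preceq Y_W\preceq2I,\qquad Y_W\preceq B_W+\Pi,\qquad \mathbb EY_W\succeq(1-2\delta)I.$$

By F.5(a), a tuple fails to be good with probability at most $me^{-\Lambda}\le1/2$.

*4) The cache.* Suppose $r'\ge1$. Fix the groups, and choose the indices $i_l$ independently and uniformly. Put $Z_l=r'u_{i_l}u_{i_l}^T\Xi_l$. Then $\mathbb EZ_l=\Pi\Xi_l$, and (12) gives

$$\|Z_l\|_{\rm op}\le r'\lambda,\qquad \mathbb EZ_lZ_l^T\preceq r'\lambda^2I,\qquad \mathbb EZ_l^TZ_l\preceq r'\lambda^2I.$$

The columns of these matrices lie in a fixed space of dimension $r'$, and their rows lie in a fixed space of dimension at most $q_3r'$. Applying F.5(b) to $Z_l-\mathbb EZ_l$ gives

$$\mathbb P\Big[\big\|q_3^{-1}\textstyle\sum_lZ_l\big\|_{\rm op}>(1+\delta)\lambda\Big]\le2q_3r'\exp\big(-q_3\delta^2/(4r')\big).$$

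The scalar Chernoff bound shows that $\Gamma\succeq(1-\delta)\Pi$ fails with probability at most $r'\exp(-q_3\delta^2/(2r'))$.

We have $q_3\delta^2/r'\ge c_1\Lambda$ and $q_3r'\le c_12^{O(\Lambda)}$. For large $c_1$, the two failure probabilities sum to less than one. Choose indices for which neither failure occurs. Then $c-\Pi z=\Gamma^+q_3^{-1}\sum_lZ_l\zeta$, and

$$\Sigma(c-\Pi z)\preceq\Big(\frac{1+\delta}{(1-\delta)(1-2\delta)}\Big)^2\Pi\preceq(1+5\delta)^2\Pi.\tag{13}$$

This also holds when $\Pi=0$.

*5) The new estimate.* Convexity of $\Xi\mapsto\Xi\Xi^T$ and (5) give $\Sigma(\bar s-\bar Bz)\preceq\delta\bar B$. Any two errors, however they are related, satisfy

$$\Sigma(e+e')\preceq(1+\delta^{-1})\Sigma(e)+(1+\delta)\Sigma(e').$$

Together with (13), this shows that

$$\Sigma\big(\bar s+c-(\bar B+\Pi)z\big)\preceq(1+\delta)(1+5\delta)^2(\bar B+\Pi).$$

For a good tuple, (7) now yields

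$$\Sigma(\hat z-z)\preceq\frac{(1+\delta)(1+5\delta)^2}{1-3\delta}\,I\preceq(1+8\delta)^2I.$$

Returning to the original coordinates proves the lemma. ∎

### D. Proof of Lemma 4

*Proof:* Divide time into frames. Give each summation an independent uniform delay in $\{1,\dots,\lceil\beta/\Lambda\rceil\}$. A node at depth $i$ transmits in the frame numbered by the delay plus $h-i$, which comes after the frame used by its children.

Fix one transmission on a link $e$ and condition on its delay. The number of other transmissions on $e$ in the same frame is a sum of independent indicators with mean at most $\Lambda b_e$. For $c\ge6$, it exceeds $c\Lambda b_e$ with probability at most $2^{-c\Lambda}$.

There are $2^{O(\Lambda)}$ transmissions. For a large constant $c$, some choice of delays therefore avoids all these events. Each frame can then be carried out in $O(\Lambda w)$ rounds, and there are $O(\beta/\Lambda+h)$ frames. ∎

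## References

[1] L. Fu, S. Ma, L. Kong, S. Liang, and X. Wang, "FINE: A framework for distributed learning on incomplete observations for heterogeneous crowdsensing networks," *IEEE/ACM Trans. Networking*, 2018.

[2] S. Kar, J. M. F. Moura, and K. Ramanan, "Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication," *IEEE Trans. Inf. Theory*, 2012.

[3] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Automatic Control*, 2012.

[4] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[5] A. Cohen, B. Haeupler, C. Avin, and M. Médard, "Network coding based information spreading in dynamic networks with correlated data," *IEEE J. Sel. Areas Commun.*, 2015.

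[6] S. Kar, J. M. F. Moura, and H. V. Poor, "Distributed linear parameter estimation: Asymptotically efficient adaptive strategies," arXiv:1109.4960.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. NeurIPS*, 2018.

[8] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[9] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782.

[10] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020; arXiv:1902.02890.

[11] O. Ayaso, D. Shah, and M. A. Dahleh, "Information theoretic bounds for distributed computation over networks of point-to-point channels," *IEEE Trans. Inf. Theory*, 2010.

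[12] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," *IEEE Trans. Inf. Theory*, 2017.

[13] N. Goela and M. Gastpar, "Reduced-dimension linear transform coding of correlated signals in networks," arXiv:1202.6299.

[14] A. Scaglione and S. D. Servetto, "On the interdependence of routing and data compression in multi-hop sensor networks," in *Proc. ACM MobiCom*, 2002.

[15] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling," arXiv:1601.06224.

[16] B. Haeupler, D. Wajc, and G. Zuzic, "Network coding gaps for completion times of multiple unicasts," arXiv:1905.02805.

[17] "Universally optimal CONGEST broadcast," arXiv:2612.30928.

[18] J. Chuzhoy, M. Parter, and Z. Tan, "On packing low-diameter spanning trees," in *Proc. ICALP*, 2020.

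[19] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, 1993.

[20] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[21] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conf.*, 1997.

[22] Y. Lim and M. Pálfia, "Matrix power means and the Karcher mean," *J. Funct. Anal.*, 2012.

[23] W. V. Li and W. Linde, "Approximation, metric entropy and small ball estimates for Gaussian measures," *Ann. Probab.*, 1999.

[24] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[25] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

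[26] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[27] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
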